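# The price of the Scholtes relaxation in pessimistic bilevel optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Scholtes method for pessimistic bilevel optimization allows each of the follower's $q$ complementarity products to be as large as $t>0$. We ask whether the relaxed problem is easier than the original one, and show that it is harder. For linear data the original problem is in NP, and its objective is evaluated by linear programming. The relaxed problem is $\Sigma_2^p$-hard and its objective is NP-hard to evaluate, however small $t$ is. We then determine what is gained if the solver may enlarge $t$ by a factor $\rho$. The relaxed problem is $\Sigma_2^p$-complete for $2\le\rho\le q^{1-\varepsilon}$, and it returns to NP when $\rho$ is proportional to $q$. We also obtain a sharp measure of nonconvexity: in the worst case, $\rho^{\Theta(q/\rho)}$ convex pieces are necessary and sufficient to describe the relaxed response set with tolerance $\rho$. The pieces can be listed by linear programming. Under the exponential time hypothesis, the resulting algorithm is optimal up to a factor $O(\log\rho)$ in the exponent.

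## 1 Introduction

A leader who prepares for the least favourable optimal reply of a follower faces the problem
$$\min_{x\in X}\ \varphi_p(x):=\max_{y\in S(x)}F(x,y),\tag{P$_p$}$$
where $X\subset\mathbb R^n$ and
$$S(x):=\arg\min_{y\in K(x)}f(x,y),\qquad K(x):=\{y\in\mathbb R^m\mid g_i(x,y)\le0,\ i=1,\dots,q\}.$$
If the follower's problem is convex and has a Slater point, its Karush–Kuhn–Tucker (KKT) conditions describe $S(x)$. Benchouk, Jolaoso, Nachi and Zemkoho [2] proposed to relax these conditions in the manner of Scholtes [16]. With $\mathcal L:=\nabla_y(f+u^\top g)$, they set
$$\mathcal D^t(x):=\{(y,u)\mid \mathcal L(x,y,u)=0,\ u\ge0,\ g(x,y)\le0,\ -u_ig_i(x,y)\le t\ \ \forall i\}$$
and solve, for a sequence of parameters $t\downarrow0$,
$$v(t):=\inf_{x\in X}\psi_p^t(x),\qquad \psi^t_p(x):=\max_{(y,u)\in\mathcal D^t(x)}F(x,y).\tag{KKT$_t$}$$
The choice $t=0$ gives back (P$_p$). Convergence of the method is studied in [2] and in the sequel [3].

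One relaxes a problem in the hope of making it easier. Our question is whether (KKT$_t$) is in fact easier than (P$_p$), or at least no harder. The exact value of $t$ matters little to the method, so a fair version of the question lets the solver work anywhere between $\mathcal D^t$ and $\mathcal D^{\rho t}$ for a *tolerance* $\rho\ge1$. We study the dependence on $\rho$ from constant values up to $\rho=q$.

The complexity of the unrelaxed linear problem is known. It is NP-hard [9], and Buchheim [5, Theorem 2] proved that it belongs to NP. The work closest to ours is that of Besançon, Anjos and Brotcorne [4]. They show that, under general conditions, protecting the leader against all $\varepsilon$-optimal replies does not raise a problem's level in the polynomial hierarchy. That relaxation remains in use [13], and the survey in [18, Section 2.3] presents it alongside $\psi_p^t$ as a better-behaved approximation of $\varphi_p$. Hardness for $\Sigma_2^p$ is known for richer models, with a third level [11], an uncertain follower objective [6], or several followers [1]. For (KKT$_t$) itself, the authors of [2] note the lack of a suitable solver and refer to general results on min–max problems [7]. Those results do not address the special structure of $\mathcal D^t$, and we know of no complexity result for (KKT$_t$).

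Our contributions, stated for linear data, are the following.

1. Problem (KKT$_t$) is $\Sigma_2^p$-hard and evaluating $\psi_p^t$ is NP-hard, even with tolerance $q^{1-\varepsilon}$. A single instance is hard for all small $t$ at once, although its unrelaxed objective is identically zero (Theorems 3.1 and 3.2). The complexity bounds extend to strongly convex quadratic followers that satisfy the qualification conditions of [2] (Proposition 3.3).
2. With tolerance $2\le\rho\le q$, the relaxed response set can be replaced by a union of at most $\rho^{56q/\rho}$ explicit polytopes (Theorem 4.2). Hence any tolerance proportional to $q$ restores polynomial evaluation and membership in NP (Corollary 4.3).
3. The exponent in this bound is sharp up to a constant. In the worst case a mixed-integer convex formulation with tolerance $\rho$ needs $\Theta(q\log\rho/\rho)$ integer variables (Theorem 4.4 and Corollary 4.5). This requires no complexity assumption.

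Section 2 fixes the setting and shows the mechanism on a small example. Section 3 contains the hardness results and Section 4 the covering results. Section 5 lists what remains open. Two technical proofs are deferred to the appendices.

## 2 Basic tools and preliminary observations

We call an instance *linear* if $F$ is linear,
$$f(x,y)=c^\top y,\qquad g(x,y)=Ax+By-b,$$
the set $X$ is a nonempty polytope, and $K(x)$ is bounded and has a Slater point for every $x\in X$. For fixed $x$, write
$$s(y):=b-Ax-By,\qquad U:=\{u\in\mathbb R^q\mid u\ge0,\ B^\top u=-c\}.$$
The *relaxed response set* $Y^t(x)$ is the projection of $\mathcal D^t(x)$ onto the $y$-space. Thus
$$Y^t(x)=\bigcup_{u\in U}Q^t(u),\qquad Q^t(u):=\{y\in K(x)\mid u_is_i(y)\le t\ \ \forall i\}.\tag{2.1}$$
Each $Q^t(u)$ is a polytope, and testing $y\in Y^t(x)$ is a linear feasibility problem in $u$. Since $B^\top(u-u')=0$ for $u,u'\in U$, we have the usual orthogonality relation
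$$(u-u')^\top\big(s(y)-s(y')\big)=0\qquad(u,u'\in U,\ y,y'\in\mathbb R^m).\tag{2.2}$$

Let $S_t(x)$ be the set of $y\in K(x)$ whose cost exceeds the follower's optimal value by at most $t$. The next fact is standard.

**Proposition 2.1.** *For a linear instance,*
$$S_t(x)=\{y\in K(x)\mid \exists u\in U:\ u^\top s(y)\le t\}\qquad\text{and}\qquad S_t(x)\subset Y^t(x)\subset S_{qt}(x).$$

*Proof.* For $u\in U$ we have $u^\top s(y)=c^\top y+u^\top(b-Ax)$. By duality, the minimum of this expression over $U$ is the optimality gap of $y$. The inclusions follow from $\max_iu_is_i\le u^\top s\le q\max_iu_is_i$. ∎

In particular, the single polytope $S_{qt}(x)$ lies between $Y^t(x)$ and $Y^{qt}(x)$. Only tolerances below $q$ are therefore of interest.

In complexity statements all data are rational and $L$ is the length of the input. There, $\rho=\rho(q)$ is a nondecreasing function with positive integer values, computable in time polynomial in $q$.

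**Definition 2.2.** The following problems take as input an instance, a number $t>0$, and thresholds $\alpha<\beta$.

- $\mathrm{OPT}_\rho$: distinguish $v(\rho t)\le\alpha$ (yes) from $v(t)\ge\beta$ (no).
- $\mathrm{EVAL}_\rho$: given also $x\in X$, distinguish $\psi_p^t(x)\ge\beta$ (yes) from $\psi_p^{\rho t}(x)\le\alpha$ (no).

Instances are linear unless stated otherwise. Such a promise problem belongs to a class if some language of the class contains all its yes-inputs and none of its no-inputs. Both problems become easier as $\rho$ grows, so hardness for any $\rho$ implies hardness of the exact problem.

The letter $H$ denotes bounds of the form $2^{\mathrm{poly}(L)}$ that depend only on the instance and may grow from one use to the next. We use three standard facts about polyhedra [17].

- **(F1)** (Hoffman's bound.) For $x\in X$ and $y\in\mathbb R^m$, we have $\operatorname{dist}(y,K(x))\le H\|\max\{g(x,y),0\}\|$.
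- **(F2)** Since $K(x)$ is bounded, every $d\in\mathbb R^m$ equals $B^\top\pi(d)$ for some $\pi(d)\ge0$ with $\|\pi(d)\|\le H\|d\|$. Also, for each $u\in U$ there is $u'\in U$ with $u'\le u$ and $\|u'\|\le H$, obtained by removing a recession direction.
- **(F3)** Every point of a rational polytope lies within $\delta$ of a rational point of that polytope whose length is polynomial in $\log(1/\delta)$ and the length of the polytope's description.

The following example shows where the difficulty comes from.

**Example 2.3.** Let the follower minimize $y^++y^-+\frac1N\sum_{l=1}^Nh_l$ subject to $y^\pm\ge0$ and $h_l\ge\pm(y^+-y^-)$. The unique solution is $0$. The multipliers of the two sign constraints sum to $2$, so every relaxed response satisfies
$$\min\{y^+,y^-\}\le t.$$
On the other hand, $(y^+,y^-)=(Nt/2,0)$ with all $h_l=Nt/2$ is a relaxed response. To see this, give the multiplier $2$ to $y^-\ge0$ and the multiplier $1/N$ to each constraint $h_l\ge y^--y^+$. By symmetry, $(0,Nt/2)$ also occurs. In the $(y^+,y^-)$-plane, the relaxed set thus stays within $t$ of the axes and reaches a distance $Nt/2$ along both. The relaxation has created a new approximate complementarity condition between $y^+$ and $y^-$. ∎

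Using many similar constraints to act as one heavily weighted constraint is a familiar device in the study of central paths; see [8].

## 3 Solving the relaxed problem with a small tolerance

We use one copy of Example 2.3 per Boolean variable, in the tradition of the encodings in [11].

A literal is a pair $(i,\pm)$. An assignment $\sigma\in\{\pm1\}^k$ makes the literals $(i,\sigma_i)$ true. Consider nonempty clauses $C_1,\dots,C_J$ with at most three literals each, and let $n<k$. Call $\sigma\in\{\pm1\}^n$ *blocking* if no extension of it satisfies all the clauses. Deciding whether a blocking vector exists is $\Sigma_2^p$-complete [19]. After adding a new last variable, we may assume that $C_1=\{(k,+)\}$.

Fix an integer $N\ge1$. Let $X:=[-1,1]^n$ and put $x_i:=0$ for $i>n$. The follower's vector $y$ consists of variables $y_i^+,y_i^-,h_{il}$ and $z$, where $i\le k$ and $l\le N$. Define
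$$w_i:=y_i^+-y_i^--x_i,\qquad f:=\sum_{i=1}^k\Big(y_i^++y_i^-+\frac1N\sum_{l=1}^Nh_{il}\Big),\qquad F:=z.$$
The follower's constraints, with their multipliers in brackets, are
$$y_i^\pm\ge0\ \ [u_i^\pm],\qquad h_{il}\mp w_i\ge0\ \ [\lambda_{il}^\pm],\qquad z\le\sum_{(i,\tau)\in C_j}y_i^\tau\ \ [\mu_j],\qquad f\le3k+z\ \ [\omega].\tag{3.1}$$
Their number is
$$q=2k(N+1)+J+1\le4(k+J)N.\tag{3.2}$$

**Theorem 3.1.** *The instance above is linear and has $\varphi_p\equiv0$. For every $t\in(0,1/N]$ and $\sigma\in\{\pm1\}^n$, the following hold.*

*(i) If $\sigma$ is blocking, then $\psi_p^t(\sigma)\le6t$.*

*(ii) If $\sigma$ is not blocking, then $\psi_p^t(x)\ge Nt/2$ for all $x\in X$ with $\sigma_ix_i\ge0$, $i=1,\dots,n$.*

*Hence $v(t)\le6t$ if a blocking vector exists, and $v(t)\ge Nt/2$ otherwise.*

*Proof.* On $K(x)$ all variables except $z$ are nonnegative. Since $x_k=0$ and $C_1=\{(k,+)\}$,
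$$f\ge y_k^++y_k^-+|y_k^+-y_k^-|\ge2y_k^+\ge2z.$$
The last constraint now gives $f\le6k$ and $|z|\le3k$, so $K(x)$ is bounded. At the point
$$y_i^\pm=\tfrac12,\qquad h_{il}=|x_i|+\tfrac12,\qquad z=0,\tag{3.3}$$
every slack is at least $1/2$. So the instance is linear.

The $i$th summand of $f$ is at least $|x_i|$. All these bounds are attained at the feasible point $y_i^\pm=\max\{\pm x_i,0\}$, $h=0$, $z=0$. Every optimal reply therefore has $y_k^+=0$, and so $z\le0$. This proves $\varphi_p\equiv0$.

Put $\Lambda_i:=\sum_l(\lambda^+_{il}-\lambda^-_{il})$. The equation $\mathcal L=0$ reads
$$\sum_j\mu_j=\omega,\qquad \lambda_{il}^++\lambda_{il}^-=\frac{1+\omega}N,\qquad u_i^\pm=1\pm\Lambda_i+\omega-\sum_{j:\,(i,\pm)\in C_j}\mu_j.\tag{3.4}$$

For (i), take any point of $\mathcal D^t(\sigma)$. By (3.4), $u_i^\pm\ge1\pm\Lambda_i$. One of these two multipliers is thus at least $1$, and
$$\min\{y_i^+,y_i^-\}\le t\qquad(i=1,\dots,k).\tag{3.5}$$
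We claim that $y_i^{-\sigma_i}\le2t$ for $i\le n$. The two signs are symmetric, so let $\sigma_i=1$ and suppose that $y_i^->2t$. Then $u_i^-<1/2$, which forces $\Lambda_i>1/2$. By (3.5) we also have $y_i^+\le t$, so $w_i<-1$. Since $h_{il}\ge-w_i$, the slack $h_{il}-w_i$ exceeds $2$. Hence $\lambda_{il}^+<t/2$ for all $l$, and $\Lambda_i<Nt/2\le1/2$. This contradiction proves the claim.

Using (3.5), extend $\sigma$ so that $y_i^{-\sigma_i}\le t$ for $i>n$. Now $y_i^\tau\le2t$ for every false literal $(i,\tau)$. Because $\sigma$ is blocking, some clause has only false literals, and its constraint gives $z\le6t$.

For (ii), extend $\sigma$ to a satisfying assignment, put $r:=Nt/2\le1/2$, and choose
$$y_i^{\sigma_i}=|x_i|+r,\qquad y_i^{-\sigma_i}=0,\qquad h_{il}=r,\qquad z=r.$$
Then $w_i=\sigma_ir$, every clause sum is at least $r$, and $f\le2k$. So the point is feasible. Set $\lambda_{il}^{-\sigma_i}=1/N$ and $u_i^{-\sigma_i}=2$, and let all other multipliers vanish. Then $\Lambda_i=-\sigma_i$ and (3.4) holds. The only nonzero complementarity products are
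$$\lambda_{il}^{-\sigma_i}(h_{il}+\sigma_iw_i)=2r/N=t.$$
We have found a point of $\mathcal D^t(x)$ with $F=Nt/2$. ∎

By the sparsification lemma [10], the exponential time hypothesis (ETH) implies that, for some $c_0>0$, 3-SAT with $k$ variables and $J$ clauses cannot be solved in time $O(2^{c_0(k+J)})$.

**Theorem 3.2.** *The following statements hold.*

*(i) If $\rho(q)=O(q^{1-\varepsilon})$ for some $\varepsilon>0$, then $\mathrm{OPT}_\rho$ is $\Sigma_2^p$-hard and $\mathrm{EVAL}_\rho$ is NP-hard.*

*(ii) For such $\rho$, no polynomial-time algorithm with an NP oracle always finds $x\in X$ with $\psi_p^t(x)\le v(\rho t)+t$, unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.*

*(iii) Under ETH there is $c_1>0$ such that, whenever $\rho(q)=o(q/\log q)$, problem $\mathrm{EVAL}_\rho$ cannot be solved in time $2^{c_1q/\rho}\,\mathrm{poly}(L)$.*

*Proof.* Regard $q$ in (3.2) as a function of $N$, and take the least $N$ with $N>52\rho(q)$. It exists because $\rho(q)=o(q)$. Minimality of $N$ and monotonicity of $\rho$ give $N\le53\rho(q)$, so
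$$q/\rho(q)\le212(k+J).\tag{3.6}$$
The instance can be written down in time polynomial in $q$. Choose
$$t:=\frac1{2\rho N},\qquad\alpha:=13\rho t,\qquad\beta:=\frac{Nt}4>\alpha.\tag{3.7}$$
These constants leave room for Proposition 3.3. By Theorem 3.1, $v(\rho t)\le\alpha$ if a blocking vector exists, and $v(t)\ge\beta$ otherwise.

For the evaluation problem, start from a 3-SAT formula. Add a first variable that occurs in no clause, and take $n=1$ and $x=1$. Then $\psi_p^t(x)\ge\beta$ if the formula is satisfiable, and $\psi_p^{\rho t}(x)\le\alpha$ otherwise.

In case (i), inequality (3.6) bounds $q$ by a polynomial in $k+J$, so both reductions are polynomial.

For (ii), run the supposed algorithm and choose $\sigma\in\{\pm1\}^n$ with $\sigma_ix_i\ge0$. If a blocking vector exists, then $\psi_p^t(x)\le7\rho t<Nt/2$, so $\sigma$ is blocking by Theorem 3.1(ii). One more oracle call tests whether $\sigma$ is blocking, and this decides a $\Sigma_2^p$-complete problem.

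In case (iii), inequality (3.6) gives $\log q=o(k+J)$. The supposed algorithm would solve 3-SAT in time $2^{(212c_1+o(1))(k+J)}$. Take $c_1:=c_0/424$. ∎

Thus, unless the polynomial hierarchy collapses, polynomially many calls to a mixed-integer linear solver cannot solve one relaxed subproblem globally. A single call answers the decision version of (P$_p$) [5]. The stationarity concept for (KKT$_t$) in [2] is affected too, since it requires $(y,u)$ to be a global maximizer over $\mathcal D^t(x)$.

The follower in (3.1) is degenerate, but degeneracy is not the cause of the hardness.

**Proposition 3.3.** *Parts (i) and (iii) of Theorem 3.2 also hold for instances with linear $F$ and a follower of the form*
$$\min_{y,p}\ c^\top y+\frac\epsilon2\big(\|y\|^2+\|p\|^2\big)\quad\text{s.t.}\quad Ax+By-\epsilon p\le b,\tag{3.8}$$
*where $p\in\mathbb R^q$ and $\epsilon>0$ is part of the input.*

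The proof is in Appendix 6.1. The follower (3.8) has Hessian $\epsilon I$ and linearly independent constraint gradients. Its solution and multiplier are unique. Condition $(A_3^c)$ of [2] holds at each KKT point, and hence so do the conditions $(A_1^m)$ and $(A_2^m)$ used there.

## 4 Covering the relaxed response set by polytopes

We now look for a small set of multipliers that can replace $U$ in (2.1). Fix a linear instance and $x\in X$. Dividing $c$ by $t$, we may assume in the construction that $t=1$.

Since $K(x)$ is bounded and has a Slater point, the follower's central path exists. Approximating its point with parameter $3/2$ by a path-following method [15], we obtain in polynomial time a rational pair $(\bar y,\bar u)\in K(x)\times U$ such that
$$1\le\bar u_i\bar s_i\le2\quad(i=1,\dots,q),\qquad\text{where }\bar s:=s(\bar y).$$
Put $U_0:=\{u\in U\mid u^\top\bar s\le3q\}$.

Consider any $(y^*,u^*)\in\mathcal D^1(x)$, which we call the *target*, and write $s^*:=s(y^*)$. By (2.2),
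$$\bar u^\top s^*+(u^*)^\top\bar s=\bar u^\top\bar s+(u^*)^\top s^*\le3q.\tag{4.1}$$
In particular $u^*\in U_0$. A second use of (2.2) gives
$$u^\top s^*=u^\top\bar s+(u^*)^\top s^*-(u^*)^\top\bar s\le4q\qquad(u\in U_0).\tag{4.2}$$
So for every $u\in U_0$ the products $u_is_i^*$ are small on average. We must make all of them at most $\rho$ while using very little information about the target.

We do this in two stages. The first finds upper bounds on $u$ that limit the products to order $\rho^2$. The second reduces them to $\rho$ by averaging. Enumerating short descriptions of an unknown solution is a common device in approximation schemes. Here (4.1) and (4.2) keep the descriptions short.

Let $\theta\ge1$ be an integer. For $\xi,\eta\in\mathbb Z_+^q$ define
$$\kappa_i(\xi,\eta):=\min\Big\{\frac{\theta(\eta_i+1)}{\bar s_i},\ \frac{\bar u_i}{\theta\xi_i}\Big\},$$
where the second entry is $+\infty$ if $\xi_i=0$.

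**Lemma 4.1.** *For each target there are $\xi,\eta\in\mathbb Z^q_+$ with $\sum_i(\xi_i+\eta_i)\le3q/\theta$ such that $\kappa:=\kappa(\xi,\eta)$ satisfies*
$$u_i^*\le\kappa_i\qquad\text{and}\qquad\kappa_is_i^*\le\max\{2,\theta^2\}\qquad(i=1,\dots,q).$$

*Proof.* Take $\xi_i:=\lfloor\bar u_is_i^*/\theta\rfloor$ and $\eta_i:=\lfloor u_i^*\bar s_i/\theta\rfloor$. The bound on the sum follows from (4.1).

Clearly $u_i^*\le\theta(\eta_i+1)/\bar s_i$. If $\xi_i\ge1$, then also $u_i^*\le1/s_i^*\le\bar u_i/(\theta\xi_i)$. Hence $u^*\le\kappa$. For the last estimate there are three cases.

- If $\xi_i\ge1$, then $\kappa_is_i^*\le(\xi_i+1)/\xi_i\le2$.
- If $\eta_i\ge1$, then $\kappa_i\le2u_i^*$, so $\kappa_is_i^*\le2$.
- If $\xi_i=\eta_i=0$, then $\kappa_is_i^*\le(\theta/\bar s_i)(\theta/\bar u_i)\le\theta^2$. ∎

A *guess* is a triple $(\xi,\eta,T)$ with $\xi,\eta\in\mathbb Z_+^q$ and
$$\sum_i(\xi_i+\eta_i)\le\frac{3q}\theta,\qquad T\subset\{1,\dots,q\}\times\{1,\dots,\theta\},\qquad|T|\le\frac{4q}\theta.$$
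The following algorithm turns a guess into a multiplier. It does not use the target.

> **Algorithm 1** (multiplier generated by a guess)
>
> **Step 0.** Set $\kappa:=\kappa(\xi,\eta)$, $\hat u^0:=0$ and $r:=1$.
>
> **Step 1.** By a fixed deterministic rule, compute a vertex $u^r$ of $\{u\in U_0\mid u\le\kappa\}$. If this set is empty, stop without output. Otherwise set $\hat u^r:=\hat u^{r-1}+u^r/\theta$.
>
> **Step 2.** For each $i$ with $(i,r)\in T$, replace $\kappa_i$ by $\min\{\kappa_i,\hat u_i^r/\theta\}$.
>
> **Step 3.** If $r=\theta$, output $\hat u^\theta$. Otherwise increase $r$ by one and return to Step 1.

Any output is an average of points of $U_0$, and so lies in $U_0$.

**Theorem 4.2.** *For every linear instance, $x\in X$, $t>0$ and $2\le\rho\le q$, there is a set $\mathcal U\subset U$ with $|\mathcal U|\le\rho^{56q/\rho}$ such that*
$$Y^t(x)\subset\bigcup_{u\in\mathcal U}Q^{\rho t}(u)\subset Y^{\rho t}(x).\tag{4.3}$$
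*For rational input, one can compute $\mathcal U$, together with a point $(y,u)\in\mathcal D^{\rho t}(x)$ satisfying $F(x,y)\ge\psi_p^t(x)$, in time $\rho^{56q/\rho}\,\mathrm{poly}(L)$.*

*Proof.* The second inclusion holds for every $\mathcal U\subset U$. For the first, let $t=1$.

If $\rho<6$, take $\theta=1$ and collect the outputs for all guesses with $T=\varnothing$. There are $\binom{5q}{2q}\le2^{5q}\le\rho^{56q/\rho}$ such guesses. For the guess provided by Lemma 4.1, the set in Step 1 contains $u^*$, and the output $u$ satisfies $u_is_i^*\le2$ for all $i$.

Now let $\rho\ge6$ and put $\theta:=\lfloor\rho/2\rfloor-1$. Then
$$\theta\ge2,\qquad\theta\ge\rho/4,\qquad2\theta+2\le\rho.$$
Let $\mathcal U$ consist of the outputs for all guesses. The usual binomial estimates bound the number of pairs $(\xi,\eta)$ by $(\mathrm e(1+2\theta/3))^{3q/\theta}$ and the number of sets $T$ by $(\mathrm e\theta^2/4)^{4q/\theta}$. Both bases are at most $\rho^2$, so there are at most $\rho^{14q/\theta}\le\rho^{56q/\rho}$ guesses.

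Fix a target and take $(\xi,\eta)$ from Lemma 4.1. We define $T$ while the algorithm runs:
$$(i,r)\in T\iff r\text{ is the first round with }\hat u_i^rs_i^*\ge\theta.$$
This is well defined, because $\hat u^r$ depends only on the pairs in $T$ from earlier rounds. We check three properties.

*The algorithm produces an output.* If $(i,r)\in T$, then $u_i^*\le1/s_i^*\le\hat u_i^r/\theta$. Step 2 therefore preserves $u^*\le\kappa$, and the set in Step 1 always contains $u^*$.

*The triple $(\xi,\eta,T)$ is a guess.* Each index $i$ occurs in $T$ at most once. If it occurs, then $\hat u_i^\theta s_i^*\ge\theta$, because $\hat u^r$ is nondecreasing in $r$. By (4.2), $|T|\,\theta\le4q$.

*All final products are at most $\rho$.* If $i$ does not occur in $T$, then $\hat u_i^\theta s_i^*<\theta$. Suppose that $(i,r)\in T$. By Lemma 4.1, a single round increases the $i$th product by at most $\theta^2/\theta=\theta$. Hence $\hat u_i^rs_i^*<2\theta$. After Step 2 of round $r$ we thus have $\kappa_is_i^*\le2$, and each later round adds at most $2/\theta$. It follows that $\hat u_i^\theta s_i^*\le2\theta+2\le\rho$.

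So $y^*\in Q^\rho(\hat u^\theta)$ with $\hat u^\theta\in\mathcal U$, which proves (4.3).

Each guess requires $\theta\le q$ linear programs, all with the same constraint matrix. Scale this matrix to be integral. By Cramer's rule, one round multiplies a common denominator of the stored numbers by at most $\theta^2$ times a subdeterminant. The stored vectors are bounded by the initial $\kappa$. All lengths therefore remain polynomial. Finally, maximize $F(x,\cdot)$ over each polytope in (4.3) and keep the best point. ∎

**Corollary 4.3.** *Fix $\varepsilon>0$.*

*(i) If $\rho(q)\ge2$ and $\rho(q)=O(q^{1-\varepsilon})$, then $\mathrm{OPT}_\rho$ is $\Sigma_2^p$-complete.*

*(ii) If $\rho(q)\ge\max\{3,\varepsilon q\}$, then $\mathrm{EVAL}_\rho$ is in P and $\mathrm{OPT}_\rho$ is in NP.*

The proof combines Theorems 3.2 and 4.2 with a rounding argument, and is given in Appendix 6.2.

Products of Example 2.3 show that $2^{\Omega(q/\rho)}$ convex pieces can be necessary. To gain the remaining factor $\log\rho$ in the exponent, we need a block with $O(N)$ constraints whose relaxed set extends in $N$ separate directions instead of two. A Hadamard matrix provides one.

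**Theorem 4.4.** *Let $2\le\rho\le q/49$. There is a linear instance with $q$ follower constraints, independent of $x$, with the following property. For every $t\in(0,1]$, the set $Y^t$ contains at least $\rho^{q/(98\rho)}$ points, no two of which have their midpoint in $Y^{\rho t}$.*

*Proof.* Let $N$ be the power of two in $(8\rho,16\rho]$. Let $W\in\{\pm1\}^{N\times N}$ be a Hadamard matrix with columns $W_j$. Distinct columns agree in exactly $N/2$ positions, so
$$\|W_i+W_j\|_1=N\qquad(i\ne j).\tag{4.4}$$
A block has variables $a,h\in\mathbb R^N$, cost $\mathbf 1^\top a+\frac1N\mathbf 1^\top h$, and the $3N$ constraints
$$a\ge0\ \ [u],\qquad h\mp Wa\ge0\ \ [\lambda^\pm].$$
Take $k:=\lfloor q/(49\rho)\rfloor\ge q/(98\rho)$ independent blocks, and let $f$ be their total cost. As $3Nk<q$, we can reach exactly $q$ constraints by adding copies of $f\le kN$. The feasible set is bounded and has a Slater point.

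Let $\omega$ be the sum of the multipliers of these copies. In each block, $\mathcal L=0$ reads
$$\lambda^++\lambda^-=\frac{1+\omega}N\mathbf 1,\qquad u=(1+\omega)\mathbf 1+W^\top(\lambda^+-\lambda^-).\tag{4.5}$$
Together with (4.4), this yields
$$u_i+u_j\ge2(1+\omega)-N\|\lambda^+-\lambda^-\|_\infty\ge1\qquad(i\ne j).\tag{4.6}$$

Put $r:=Nt/2$ and $\omega:=0$. In each block choose an index $j$ and, with $e_j$ the $j$th unit vector, set
$$a=re_j,\qquad h=r\mathbf 1,\qquad\lambda^\pm=\frac{\mathbf 1\mp W_j}{2N},\qquad u=\mathbf 1-e_j.$$
The resulting point is feasible, since $f=2rk\le kN$. Equations (4.5) hold because $W^\top W_j=Ne_j$. The products $u_ia_i$ vanish, and the other products in the block equal $r(1\mp W_{lj})^2/(2N)\le t$. This gives $N^k\ge\rho^{q/(98\rho)}$ points of $Y^t$.

Two of these points use different indices $i\ne j$ in some block. Their midpoint has $a_i=a_j=r/2$ in that block. By (4.6), every admissible multiplier then has a product of at least $r/4=Nt/8>\rho t$. ∎

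A *mixed-integer convex formulation with $d$ integer variables* of a set $Z$ is a representation
$$Z=\{y\mid\exists\,p\in\mathbb R^{m'},\ \zeta\in\mathbb Z^d:\ (y,p,\zeta)\in C\}$$
with $C$ convex. No restriction is placed on $m'$ or on the description of $C$.

**Corollary 4.5.** *Let $2\le\rho\le q/49$, and consider sets $Z$ with $Y^t(x)\subset Z\subset Y^{\rho t}(x)$. In the worst case over linear instances with $q$ follower constraints:*

*(i) the least number of convex sets whose union is such a $Z$ is $\rho^{\Theta(q/\rho)}$;*

*(ii) the least number of integer variables in a mixed-integer convex formulation of such a $Z$ is $\Theta(q\log\rho/\rho)$.*

*Proof.* A convex subset of $Z$ contains at most one of the points of Theorem 4.4. With Theorem 4.2, this gives (i).

The lower bound in (ii) is the midpoint argument of Lubin, Vielma and Zadik [12]. If two of those points had integer labels congruent modulo $2$, their midpoint would lie in $Z$. Hence $2^d\ge\rho^{q/(98\rho)}$.

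For the upper bound, give the polytopes in (4.3) distinct labels $\zeta_u\in\{0,1\}^d$, where $d=\lceil\log_2|\mathcal U|\rceil$. Let $C$ be the convex hull of the sets $Q^{\rho t}(u)\times\{\zeta_u\}$. The labels are vertices of the cube, so the points of $C$ with integer $\zeta$ are exactly the points of these sets. ∎

## 5 Conclusion and open questions

The componentwise relaxation $-u_ig_i\le t$ and the aggregated relaxation $-u^\top g\le t$ are treated as close variants in the literature on complementarity constraints; see [14]. In the pessimistic linear setting they behave differently. By Proposition 2.1, the aggregated version keeps the inner problem a linear program. The componentwise version makes the inner problem NP-hard and the whole problem $\Sigma_2^p$-hard. The two families of response sets interlace as $t\downarrow0$. This favours the aggregated version whenever global inner solutions are required.

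Three questions remain open.

- The count of convex pieces is sharp, but the running times in Theorems 3.2(iii) and 4.2 differ by a factor of order $\log\rho$ in the exponent. Under ETH, they locate the threshold for polynomial evaluation only between the orders $q/\log q$ and $q$.
- For the exact problem, with no tolerance, we have proved $\Sigma_2^p$-hardness but not membership in $\Sigma_2^p$.
- Theorem 4.2 uses the fact that $U$ does not depend on $y$. We do not know the sharp count for quadratic followers.

Our lower bounds concern the relaxed problem as it is defined. They do not apply to the first-order system solved in the experiments of [2], from which global inner optimality has been removed.

## 6 Appendices

### 6.1 Proof of Proposition 3.3

Let $(A,B,b,c)$ be the data of (3.1). Let $\tilde\psi^{\tau}$ be the relaxed value function for the follower (3.8), with the same $F$. The equation $\mathcal L=0$ gives $p=u$, so the relaxed system with parameter $\tau$ is
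$$B^\top u=-c-\epsilon y,\qquad u\ge0,\qquad s(y)+\epsilon u\ge0,\qquad u_i\big(s_i(y)+\epsilon u_i\big)\le\tau\ \ \forall i.\tag{6.1}$$
We show that, for all $x\in X$ and $\tau,\epsilon\in(0,1]$,
$$\psi_p^\tau(x)\le\tilde\psi^{\tau+\epsilon H}(x)\qquad\text{and}\qquad\tilde\psi^\tau(x)\le\psi_p^{\tau+\epsilon H}(x)+\epsilon H.\tag{6.2}$$

Take $(y,u)\in\mathcal D^\tau(x)$. By (F2) we may assume $\|u\|\le H$. Then $(y,u+\epsilon\pi(-y))$ satisfies (6.1) with $\tau+\epsilon H$ in place of $\tau$. This proves the first inequality.

Conversely, let $(y,u)$ satisfy (6.1), and write $s=s(y)$. Let $y^0$ be the point (3.3), with slack $s^0$. Choose $\hat u\in U$ with $\|\hat u\|\le H$. Using $s^0-s=B(y-y^0)$, $u^\top s\le q\tau-\epsilon\|u\|^2$ and $-s\le\epsilon u$, we get
$$\begin{aligned}\tfrac12\|u\|_1\le u^\top s^0&=u^\top s+\hat u^\top(s^0-s)-\epsilon y^\top(y-y^0)\\&\le q\tau+\hat u^\top s^0+\epsilon\big(\hat u^\top u-\|u\|^2\big)+\epsilon\big(y^\top y^0-\|y\|^2\big)\\&\le q+\hat u^\top s^0+\tfrac14\|\hat u\|^2+\tfrac14\|y^0\|^2\le H.\end{aligned}$$
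Hence $s_i\ge-\epsilon H$ for all $i$. By (F1) there is $y'\in K(x)$ with $\|y-y'\|\le\epsilon H$, and in particular $\|y\|\le H$. The vector $u':=u+\epsilon\pi(y)$ lies in $U$ and satisfies $u_i's_i(y')\le\tau+\epsilon H$ for all $i$. Since $F(x,y)\le F(x,y')+\epsilon H$, the second inequality follows.

Now take $t,\alpha,\beta$ from (3.7), and choose $\epsilon$ of polynomial length with $\epsilon H\le t/2$. By (6.2),
$$\tilde\psi^t\ge\psi_p^{t/2}\qquad\text{and}\qquad\tilde\psi^{\rho t}\le\psi_p^{2\rho t}+t.$$
Theorem 3.1 applies because $2\rho t=1/N$. At a blocking vector it gives $\tilde\psi^{\rho t}\le13\rho t=\alpha$. If no blocking vector exists, it gives $\tilde\psi^t\ge Nt/4=\beta$ on all of $X$. The number $q$ is unchanged, so the reductions in Theorem 3.2 carry over. ∎

### 6.2 Proof of Corollary 4.3

By (F2), membership in $Y^\tau(x)$ is always certified by a multiplier of norm at most $H$. Keeping this multiplier, we find for $x,x'\in X$ that
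$$y\in Y^\tau(x),\ \ y'\in K(x')\quad\Longrightarrow\quad y'\in Y^{\tau+H\|(x,y)-(x',y')\|}(x').\tag{6.3}$$
Exchanging the roles of $x$ and $x'$ and using (F1), we obtain
$$\psi_p^\tau(x')\le\psi_p^{\tau+H\|x-x'\|}(x)+H\|x-x'\|.\tag{6.4}$$

Put $\Delta:=\beta-\alpha$ and $\gamma:=(\alpha+\beta)/2$. For a yes-input of $\mathrm{OPT}_\rho$, choose $x\in X$ with $\psi_p^{\rho t}(x)<\alpha+\Delta/4$. By (F3) there is $x'\in X$ of polynomial length with $H\|x-x'\|\le\min\{t/2,\Delta/4\}$. Then (6.4) gives
$$\psi_p^{(\rho-1/2)t}(x')<\gamma.\tag{6.5}$$

For a no-input, every rational $x'\in X$ has $\psi_p^t(x')\ge\beta$. Round a maximizer within $K(x')$, using (F3) and (6.3). This gives $y'\in Y^{3t/2}(x')$ with $F(x',y')\ge\gamma$, of length polynomial in $L$ and the length of $x'$.

If $\rho\ge2$, then $\rho-1/2\ge3/2$. With suitable polynomial bounds on the lengths of the rational vectors $x'$ and $y'$, the statement
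$$\exists x'\in X\ \ \forall y':\qquad y'\in Y^{3t/2}(x')\ \Longrightarrow\ F(x',y')<\gamma$$
is therefore true for yes-inputs and false for no-inputs. The implication is checked by linear programming. So $\mathrm{OPT}_\rho\in\Sigma_2^p$, and Theorem 3.2(i) completes part (i).

For (ii), put $\rho':=\rho-1/2\ge\max\{2,\varepsilon q/2\}$. At any rational $x'\in X$ we can compute in polynomial time a number in $[\psi_p^t(x'),\psi_p^{\rho't}(x')]$. If $\rho'\ge q$, this follows from Proposition 2.1. Otherwise it follows from Theorem 4.2, because $(\rho')^{56q/\rho'}\le q^{112/\varepsilon}$. Comparing this number with $\gamma$ solves $\mathrm{EVAL}_\rho$.

For $\mathrm{OPT}_\rho$, guess $x'\in X$ of polynomial length and accept if the number is below $\gamma$. By (6.5), some choice is accepted for a yes-input. None is accepted for a no-input. ∎

## References

1. D. Aussel, D. Salas, M. Schmidt: Are single-leader-multi-follower problems particular cases of bilevel optimization? arXiv:2610.23458 (2026).
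2. I. Benchouk, L. Jolaoso, K. Nachi, A. Zemkoho: Scholtes relaxation method for pessimistic bilevel optimization. arXiv:2110.13755 (2021).
3. I. Benchouk, L. Jolaoso, K. Nachi, A. Zemkoho: Relaxation methods for pessimistic bilevel optimization. arXiv:2412.11416 (2024).
4. M. Besançon, M. F. Anjos, L. Brotcorne: Complexity of near-optimal robust versions of multilevel optimization problems. arXiv:2011.00824 (2020).
5. C. Buchheim: Bilevel linear optimization belongs to NP and admits polynomial-size KKT-based reformulations. arXiv:2307.06639 (2023).
6. C. Buchheim, D. Henke, F. Hommelsheim: On the complexity of robust bilevel optimization with uncertain follower's objective. Oper. Res. Lett. 49 (2021).
7. C. Daskalakis, S. Skoulakis, M. Zampetakis: The complexity of constrained min-max optimization. Proc. STOC (2021).
8. A. Deza, E. Nematollahi, T. Terlaky: How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. Math. Program. 113 (2008).
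9. P. Hansen, B. Jaumard, G. Savard: New branch-and-bound rules for linear bilevel programming. SIAM J. Sci. Stat. Comput. 13 (1992).
10. R. Impagliazzo, R. Paturi, F. Zane: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. 63 (2001).
11. R. G. Jeroslow: The polynomial hierarchy and a simple model for competitive analysis. Math. Program. 32 (1985).
12. M. Lubin, J. P. Vielma, I. Zadik: Mixed-integer convex representability. Math. Oper. Res. 47 (2022).
13. J. Parra, D. Salas: Applicability of the MPCC approach to Zeng reformulations of nonlinear pessimistic bilevel programming. arXiv:2611.27717 (2026).
14. D. Ralph, S. J. Wright: Some properties of regularization and penalization schemes for MPECs. Optim. Methods Softw. 19 (2004).
15. C. Roos, T. Terlaky, J.-Ph. Vial: Theory and Algorithms for Linear Optimization: An Interior Point Approach. Wiley (1997).
16. S. Scholtes: Convergence properties of a regularization scheme for mathematical programs with complementarity constraints. SIAM J. Optim. 11 (2001).
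17. A. Schrijver: Theory of Linear and Integer Programming. Wiley (1986).
18. O. Stein, A. Zemkoho: A true single-level reformulation for pessimistic bilevel optimization. arXiv:2609.38014 (2026).
19. L. J. Stockmeyer: The polynomial-time hierarchy. Theor. Comput. Sci. 3 (1976).
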